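# Negative Friction Beyond the Training Horizon: A Lower Bound for Optimal Latent Markov Transitions in the Small-Step Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational latent Markov operators are trained with noise on a time window $[0,T]$ and then rolled out deterministically far beyond it. We determine what the population-optimal transition does there. We assume finite-parameter initial data, non-overlapping trajectories, and a fixed smooth encoder with an exact Lipschitz decoder. The time step $h$ tends to zero, with noise amplitude at most $h^\gamma$ for some $\gamma>1/2$. In this limit the rollout is exact until time $T$, and afterwards follows the projection of the PDE onto the manifold of final training snapshots.

For norm-conserving quadratic equations, such as incompressible Euler, with a linear family of initial data, the projected equation is the original PDE plus a rank-one negative friction with coefficient $1/T$. When the data are random rescalings of one non-periodic solution whose speed is bounded below, this causes exponential growth with exponent exactly $1/T$, for every encoder and noise covariance whose joint distortion lies below an explicit threshold of order $T$. The threshold is sharp for an explicit two-dimensional Euler solution. In that example, for long windows and fixed distortion, the amplitude predicted at time $rT$ is too large by a factor approaching $e^{r-1}$.

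## 1 Introduction

Neural solvers for time-dependent partial differential equations (PDEs) are commonly fitted to one-step pairs from a finite window $[0,T]$ and then iterated. A standard way to stabilize the iteration is to perturb the training inputs with noise. Liao, Guilleminot and Tarokh (2026) place this idea in a variational framework, the Variational Autoencoding Markov Operator (VAMO). They report improved stability on fluid benchmarks at 2.5 to 10 times the training horizon.

Their analysis identifies the transition that minimizes the population dynamics loss. It also bounds the rollout error by a geometrically weighted sum of one-step terms. The terms at times beyond $T$, however, are not part of the training objective. It is therefore natural to ask whether optimizing the objective gives any stability at those times. A regression cannot be expected to reproduce states absent from its data, but one might hope that it keeps a conserved energy under control.

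We show that it need not, because of a scaling symmetry. If $U(t)$ solves the Euler equations, so does $aU(at)$. One step past the window, the true state is $aU(a(T+h))$. This state has exactly the shape of the final snapshot of another training trajectory, the one with amplitude $a(1+h/T)$. When the window is long, that snapshot is nearly the closest training state, and a denoiser moves towards it. Elapsed time is thereby converted into amplitude, and repetition compounds the factor $1+h/T$.

We make this precise for finite-parameter, non-overlapping data and a fixed smooth encoder with an exact Lipschitz decoder, in the limit of small steps and small noise. Within this setting, we obtain three results.

- *Limit of the optimal rollout.* The mean rollout converges to the true solution on $[0,T]$, and then to a projected flow on the manifold of final snapshots (Theorem 3.1).
- *Negative friction.* For Euler-type equations with a linear family of initial data, the projection adds a term $T^{-1}P\widehat u$ to the PDE, where $P$ is a rank-one projection. We give sharp pointwise bounds on the resulting growth rate (Theorem 4.2). With the identity encoder and white noise, random rescalings of any smooth, unsteady, non-periodic 2D Euler solution produce unbounded rollouts (Corollary 4.3).
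- *A lower bound over encoders and noises.* For random rescalings of a non-periodic solution whose speed is bounded below, the growth exponent is $1/T$ whenever the distortion is below a threshold proportional to $T$ for long windows. The threshold cannot be raised in general (Theorem 4.4).

Thus optimality for the variational objective cannot, without further assumptions, extend a rollout guarantee to any fixed multiple $r>1$ of the training horizon.

### 1.1 Related Work

**Training with noise.** The optimum of regression with noisy inputs is a kernel-smoothed conditional mean (Webb, 1994; Bishop, 1995), and denoisers move their inputs towards the data (Alain and Bengio, 2014). Sanchez-Gonzalez et al. (2020) and Wikner et al. (2022) use noise to stabilize learned dynamics. Liu, Zanna and Bruna (2026) study its trade-off between one-step accuracy and stationary statistics. Related kernel predictors appear in analog forecasting (Zhao and Giannakis, 2016). The closest work is Liao et al. (2026), from which we take the model and its population-optimal transition.

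**Rollout error growth.** Berry and Das (2024), Pervez and Locatello (2026) and Ainslie et al. (2026) analyze error growth through the Jacobians of the learned map. Zheng and Layton (2026) prove error floors for direct prediction of periodic trajectories over long windows. Dai et al. (2026) document failures of turbulence surrogates, including frozen rollouts. To our knowledge, neither the limit of the optimal rollout after a finite training window nor its growth exponent has been determined before.

**Projected dynamics.** Alternating a time step with a projection is classical (Moreau, 1977; Dupuis and Nagurney, 1993), and Gaussian kernels are known to induce reflection at the boundary of a data manifold (Coifman and Lafon, 2006). Tangential projection of a PDE is the Dirac–Frenkel principle (Lubich, 2008), also used in nonlinear model reduction (Lee and Carlberg, 2020). Here the projection arises from the training objective, and its target is the last time slice of the data.

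### 1.2 Roadmap

§2 describes the data and the optimal transition. §3 identifies the limiting rollout. §4 derives the negative friction, the lower bound and three explicit examples. §5 discusses limitations. The remaining proofs are in Appendix A.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the physical space $\mathcal U$, and $|\cdot|$ for the Euclidean norm. The symbol $\partial$ denotes a derivative. Since $T$ is the training horizon, the mean transition is called $G$. Positive constants $c,C$ may change from line to line.

## 2 Problem Setting and Preliminaries

### 2.1 Training Data and Encoder

Let $\mathcal U$ be a separable real Hilbert space, and let $\partial_tu=\mathcal F(u)$ have flow $\mathcal S_t$. The initial condition $u_\xi$ depends on a parameter $\xi$ in an open set $\Xi\subset\mathbb R^d$. This parameter has a positive $C^1$ probability density $\pi$. Put

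$$
u(y)=\mathcal S_tu_\xi,\qquad y=(t,\xi)\in\mathcal Y:=[0,T]\times\Xi .
$$

With $h=T/N$, a training pair is $(\mathbf U,\mathbf U^+)=(u(jh,\xi),u(jh+h,\xi))$, where $j$ is uniform on $\{0,\dots,N-1\}$ and independent of $\xi$. We call $u(T,\Xi)$ the *terminal manifold*.

Let $\mathsf N(0,K)$ be a Gaussian measure on the latent space, with Cameron–Martin space $\mathcal H$. The encoder samples

$$
\mathbf Z\sim\mathsf N\big(m(\mathbf U),\ \sigma^2\Sigma(\mathbf U)K\big),
$$

where $m$ takes values in $\mathcal H$ and $\Sigma(\mathbf U)$ is a positive self-adjoint operator on $\mathcal H$. Write $\Gamma(y)=m(u(y))$ and $\Sigma_y=\Sigma(u(y))$.

**Assumption 2.1 (Smooth encoding with exact reconstruction).**

1. The maps $u:\mathcal Y\to\mathcal U$ and $\Gamma:\mathcal Y\to\mathcal H$ are $C^2$, and $\sup_t\int\|\Gamma(t,\xi)\|_{\mathcal H}^2\,\pi(\xi)\,d\xi<\infty$.
2. The map $y\mapsto\Sigma_y-I$ is bounded and $C^1$ in trace norm, and $\Sigma_y\succeq cI$.
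3. A Lipschitz decoder $D:\mathcal H\to\mathcal U$ satisfies $D(\Gamma(y))=u(y)$.

Assumption 2.1 is in force throughout. On a finite latent grid, it allows any uniformly nondegenerate, bounded, $C^1$ state-dependent covariance. The *white-noise case* is $\mathcal H=\mathcal U$, $m=D=\mathrm{id}$ and $\Sigma=I$.

**Definition 2.2 (Regular points).** A point $y\in\mathcal Y$ is *regular* if $\partial u(y)$ is injective and $u(y_k)\to u(y)$ implies $y_k\to y$ for every sequence in $\mathcal Y$.

This is our non-overlap condition. It says that the state stably determines both its time and its initial condition.

### 2.2 The Optimal Transition

For a Gaussian transition $\mathsf N(G(z),\alpha(z)^2K)$, the dynamics KL loss depends on $G$ through $\|m(\mathbf U^+)-G(\mathbf Z)\|_{\mathcal H}^2/(2\alpha(\mathbf Z)^2)$. The minimizer is therefore $G^\star(z)=\mathbb E[m(\mathbf U^+)\mid\mathbf Z=z]$. This is also the mean of the optimal kernel $\Pi_\phi$ of Liao et al. (2026). Bayes' formula gives

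$$
G^\star(z)=\frac{\sum_{j=0}^{N-1}\int\Gamma(jh+h,\xi)\,p_z(jh,\xi)\,d\xi}{\sum_{j=0}^{N-1}\int p_z(jh,\xi)\,d\xi},
\tag{1}
$$

where

$$
p_z(y)=\frac{\pi(\xi)}{\sqrt{\det\Sigma_y}}\exp\Big(-\frac{\|\Sigma_y^{-1/2}(z-\Gamma(y))\|_{\mathcal H}^2}{2\sigma^2}\Big).
$$

On a finite grid, (1) is the unique continuous minimizer. In infinite dimensions a version must be chosen at noise-free inputs, and we use (1) for all $z\in\mathcal H$. For $\Sigma=I$, dominated convergence shows that this version is the limit of the minimizers under finite-dimensional truncation.

By the *small-step limit* we mean

$$
h=T/N\to0,\qquad 0<\sigma\le h^\gamma\quad\text{for a fixed }\gamma>\tfrac12 ,
$$

with all other objects fixed. Both $\sigma\ll h$ and $\sigma\gg h$ are allowed.

Transitions $G_h$ are *asymptotically optimal* if, for each compact set $\mathcal C$ of regular points,

$$
\sup\big\{\|G_h(z)-G^\star(z)\|_{\mathcal H}:\operatorname{dist}_{\mathcal H}(z,\Gamma(\mathcal C))\le h\big\}=o(h).
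\tag{2}
$$

This includes $G^\star$. On a finite grid, it also includes pointwise minimizers over $G$ of the full VAMO objective, provided the KL weight is fixed and positive and $\sup\alpha^2=o(h)$ (Remark A.2).

The mean rollout is

$$
z_0=m(u_{\xi_0}),\qquad z_{n+1}=G_h(z_n),\qquad \widehat u_n=D(z_n).
$$

## 3 Mean Rollouts Beyond the Training Horizon

### 3.1 The Limiting Trajectory

The encoder and the noise define a metric on the data,

$$
g(y)=\partial\Gamma(y)^*\,\Sigma_y^{-1}\,\partial\Gamma(y)=\begin{pmatrix}g_{tt}&g_{t\xi}\\ g_{\xi t}&g_{\xi\xi}\end{pmatrix}.
$$

It is positive definite at regular points, because $D$ is Lipschitz. There we set $b=g_{\xi\xi}^{-1}g_{\xi t}$.

**Theorem 3.1 (Limit of the optimal rollout).** *Let $T'>T$, and let $\xi(\cdot)$ be continuous with*

$$
\xi(t)=\xi_0\ \text{ on }[0,T],\qquad \dot\xi=b(T,\xi)\ \text{ on }(T,T'].
\tag{3}
$$

*Suppose that $y(t)=(\min\{t,T\},\xi(t))$ is regular for all $t\in[0,T']$, and put $\widehat u(t)=u(y(t))$. Then, for asymptotically optimal transitions in the small-step limit,*

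$$
\max_{nh\le T'}\|\widehat u_n-\widehat u(nh)\|\longrightarrow0 .
$$

We call $\widehat u$ the *limiting rollout*. It depends neither on the density $\pi$ nor on the ratio $\sigma/h$.

**Remark (The rollout stays near the data).** The proof shows that every $z_n$ lies within $O(h)$ of an encoded training input. When $\sigma\gg h$, this distance is a vanishing fraction of the noise scale. The instability below therefore develops along the data manifold, where pulling predictions back to the data cannot correct it.

### 3.2 The Influence of the Encoder

At a regular point $y$, define the *distortion* $L(y)\ge1$ as the ratio of the largest to the smallest value of

$$
\frac{\|\Sigma_y^{-1/2}\partial\Gamma(y)v\|_{\mathcal H}}{\|\partial u(y)v\|},\qquad v\ne0 .
$$

It equals $1$ in the white-noise case. In general it is at most $\operatorname{Lip}(m)\operatorname{Lip}(D)\operatorname{cond}(\Sigma_y)^{1/2}$, with latent distances measured in $\mathcal H$. Given a bound $L$ on the distortion, we write

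$$
\ell=\tfrac12\,(L-L^{-1}).
$$

For a regular point $y=(T,\xi)$, let $\mathcal E$ be the range of $\partial u(y)$. Let $\mathcal E_0\subset\mathcal E$ be the range of $\partial_\xi u(y)$, which is the tangent space of the terminal manifold. Choose a unit vector $\nu\in\mathcal E$ orthogonal to $\mathcal E_0$ in $\mathcal U$.

**Proposition 3.2 (Projected equation).** *If the distortion at a regular point $y=(T,\xi)$ is at most $L$, then the limiting velocity $\partial_\xi u\,b$ at $u=u(y)$ equals*

$$
\mathcal F(u)-P\mathcal F(u),\qquad Pv:=\langle v,\nu\rangle(\nu+w),
\tag{4}
$$

*for some $w\in\mathcal E_0$ with $\|w\|\le\ell$. Conversely, every such $w$ is realized at $y$ by an invertible linear encoder with $\mathcal H=\mathcal U$, $\Sigma=I$ and condition number at most $L$.*

All choices of encoder and noise thus act through the tilt $w$ of a single projection.

## 4 Negative Friction for Euler-Type Equations

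### 4.1 The Modified Equation

**Assumption 4.1 (Euler scaling).** The equation satisfies $\mathcal F(\lambda u)=\lambda^2\mathcal F(u)$ for $\lambda>0$ and $\langle u,\mathcal F(u)\rangle=0$. The map $\xi\mapsto u_\xi$ is the restriction of an injective linear map.

The incompressible Euler equations satisfy the first two conditions in the energy norm. In two dimensions they also do so in the enstrophy norm, for mean-zero flows. Band-limited Gaussian random fields satisfy the last condition.

Under Assumption 4.1, $u(t,\lambda\xi)=\lambda u(\lambda t,\xi)$. Differentiating from the left at $\lambda=1$, with $t=T$, gives

$$
u+T\mathcal F(u)=\partial_\xi u\,\xi\in\mathcal E_0 .
\tag{5}
$$

In particular $u\in\mathcal E$. At a regular terminal point, write $u=\langle u,\nu\rangle\nu+u^\top$ with $u^\top\in\mathcal E_0$. By (5), $\langle u,\nu\rangle=-T\langle\mathcal F(u),\nu\rangle$, which is nonzero by regularity. Also $u^\top\neq0$, because $\langle u,u+T\mathcal F(u)\rangle=\|u\|^2$. Define the *sensitivity*

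$$
R=\frac{|\langle u,\nu\rangle|}{\|u^\top\|}\in(0,\infty).
$$

It depends only on the PDE and the data. Norm conservation gives $\langle\partial_\xi u\,\zeta,u\rangle=\langle u_\zeta,u_\xi\rangle$, and hence

$$
\sqrt{1+R^2}=\frac{\|u\|}{\|u^\top\|}=\min\big\{\|\partial_\xi u\,\zeta\|:\langle u_\zeta,u_\xi\rangle=\|u_\xi\|\big\}.
\tag{6}
$$

So $R$ is large whenever all perturbations within the family are strongly amplified over the training window.

**Theorem 4.2 (Negative friction).** *In the setting of Theorem 3.1, suppose that Assumption 4.1 holds. For $T<t<T'$,*

$$
\partial_t\widehat u=\mathcal F(\widehat u)+\frac1T\,P\widehat u .
\tag{7}
$$

*Wherever the distortion is at most $L$,*

$$
\frac{R(R-\ell)}{1+R^2}\ \le\ T\,\frac{d}{dt}\log\|\widehat u\|\ \le\ \frac{R(R+\ell)}{1+R^2}.
\tag{8}
$$

*At any given regular terminal point, every value in this interval is attained by a linear encoder of distortion at most $L$.*

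The noise amplitude does not appear in (7). Its effect survives as $\sigma\to0$.

### 4.2 Unbounded Growth and a Sharp Threshold

Consider an equation as in Assumption 4.1. Let $U:[0,\infty)\to\mathcal U$ be an injective $C^2$ solution with $U'\ne0$ everywhere. Its *ray family* is

$$
u(t,a)=aU(at),\qquad a\in\Xi=(0,\infty),
$$

where $a$ has any positive $C^1$ density with finite second moment. Smooth 2D Euler solutions on the torus exist and are unique for all positive and negative times (Majda and Bertozzi, 2002). Every one that is neither steady nor periodic therefore generates a ray family.

All points of a ray family are regular. Indeed, $\partial_tu=a^2U'$ and $\partial_au=U+atU'$ are independent, since $U\perp U'$. If $u(t_k,a_k)\to u(t,a)$, norm conservation gives $a_k\to a$. Compactness of $[0,T]$ and injectivity of $U$ then give $t_k\to t$. By (6), the sensitivity is

$$
R(a)=aT\,\frac{\|U'(aT)\|}{\|U(0)\|}.
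\tag{9}
$$

It counts the turnover times in the training window, measured at the final snapshot.

**Corollary 4.3 (Growth under white noise).** *Under Assumption 4.1 and in the white-noise case, $\|\widehat u(t)\|$ strictly increases for $t>T$ along any regular limiting rollout. If the data form a ray family, or if $\Xi=\mathbb R^d\setminus\{0\}$ and all points are regular, then every limiting rollout exists for all time and $\|\widehat u(t)\|\to\infty$.*

The next theorem gives the exact exponent and allows nonlinear encoders and structured noise.

**Theorem 4.4 (Lower bound over encoders and noises).** *Consider a ray family with $\Omega:=\inf_{\tau\ge0}\|U'(\tau)\|/\|U(0)\|>0$. Fix an initial amplitude $a_0>0$ and a number $L\geq1$, and put $R_0=\Omega a_0T$.*

*(a) If $\ell<R_0$, then for every encoder and noise with distortion at most $L$ on the terminal manifold, the limiting rollout exists for all time and*

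$$
\left|\log\frac{\|\widehat u(t)\|}{\|\widehat u(0)\|}-\frac{t-T}{T}\right|\le\epsilon:=\frac{\ell+R_0^{-1}}{R_0-\ell}\qquad\text{for all }t\ge T .
\tag{10}
$$

*(b) If $\ell\ge R_0$ and $\|U'\|$ is constant, then some linear encoder of distortion at most $L$ gives $\widehat u(t)=\widehat u(T)$ for all $t\ge T$.*

**Remark (Consequence for rollout guarantees).** In case (a), the limiting error is zero throughout the training window. The true norm is conserved, so the relative error at time $rT$ is at least $e^{r-1-\epsilon}-1$. For fixed $a_0$ and $L$, we have $\epsilon=O(1/T)$. A longer window therefore delays the instability only in proportion to its length. Avoiding the growth requires distortion at least $R_0+\sqrt{1+R_0^2}$. The encoder in (b) reaches this threshold and freezes the prediction.

### 4.3 Explicit Examples

We use $2\pi$-periodic domains with normalized Lebesgue measure, the $L^2$ norm, and the vector $\mathbf v_0=(1,\sqrt2)$.

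**2D incompressible Euler.** The field $\mathbf v_1=(\sin x_2,\sin x_1)$ is a steady solution, since it is divergence free and $\mathbf v_1\cdot\nabla\mathbf v_1=-\nabla(\cos x_1\cos x_2)$. By Galilean invariance,

$$
U(\tau)=\mathbf v_0+\mathbf v_1(\cdot-\tau\mathbf v_0)
$$

is a solution. It is injective in $\tau$, with $\|U\|^2=4$ and $\|U'\|^2=3/2$. Both parts of Theorem 4.4 apply, with $\Omega=\sqrt{3/8}$.

The data lie in one five-dimensional space for all $T$. Consider any fixed admissible encoder that is Lipschitz on this space and has uniformly conditioned $\Sigma$. Its distortion is bounded independently of $T$. One example is the identity encoder with the Laplacian-resolvent noise of Liao et al. (2026). For each such encoder and each $r\ge1$,

$$
\lim_{T\to\infty}\frac{\|\widehat u(rT)\|}{\|\widehat u(0)\|}=e^{r-1}.
$$

**Stationary Gaussian data for 3D Euler.** The shear flows

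$$
u=\big(V(x_2),\,0,\,W(x_1-tV(x_2))\big)
$$

solve the Euler equations with constant pressure (DiPerna and Majda, 1987). Let $V,W$ be independent stationary Gaussian fields, nondegenerate on the spatially mean-zero trigonometric polynomials of degree at most $k$. Take $\xi=(V,W)$ and $\Xi=\{V\ne0,\,W\ne0\}$. The change of variable $x_1\mapsto x_1-tV(x_2)$ gives

$$
\|\partial u\,(s,\dot V,\dot W)\|^2=\|\dot V\|^2+\|\dot W\|^2+\|W'\|^2\,\|sV+t\dot V\|^2 .
$$

Thus $\partial u$ is injective. The map $u$ is also injective: it determines $V$, and $W(x_1-sV(x_2))$ depends on $x_2$ whenever $s\neq0$. Since $V$ and $\|W\|$ are continuous functions of the state, compactness shows that all points are regular.

In the white-noise case, $b=(b_V,b_W)$ minimizes $\|b_V\|^2+\|b_W\|^2+\|W'\|^2\|V-Tb_V\|^2$. Solving (3) shows that, almost surely, the first component of the limiting rollout for $t\ge T$ is

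$$
e^{\lambda(t-T)}\,V,\qquad \lambda=\frac1T\cdot\frac{T^2\|W'\|^2}{1+T^2\|W'\|^2}.
$$

**2D compressible flow at any viscosity.** The effect also occurs outside Assumption 4.1. Let $\varrho(x)=3+\sqrt2(\cos x_1+\cos x_2)$. The triples of density, velocity and pressure

$$
u(t,a)=\big(\varrho(\cdot-at\mathbf v_0),\ a\mathbf v_0,\ 1\big),\qquad a>0,
$$

solve the compressible Navier–Stokes equations without heat conduction, for all viscosities. For suitable orthonormal vectors $e_1,e_2$, we have $\partial_tu=\sqrt3\,a\,e_1$ and $\partial_au=\sqrt3\,(te_1+e_2)$. The velocity determines $a$ and the density then determines $t$, so all points are regular.

Put $f=(Te_1+e_2)/\sqrt{1+T^2}$ and $\nu=(e_1-Te_2)/\sqrt{1+T^2}$. Substituting $w=xf$ in (4) gives $\dot a/a=(T-x)/(1+T^2)$, with $|x|\le\ell$. For every encoder of distortion at most $L$, the limiting predicted speed therefore satisfies

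$$
a(t)\ge a_0\exp\Big(\frac{T-\ell}{1+T^2}\,(t-T)\Big),\qquad t\geq T.
$$

The true speed is constant.

## 5 Conclusion and Outlook

For regular finite-parameter data in the small-step limit, an optimal noise-trained transition stops advancing in training time when it reaches the end of the window. It moves across the final snapshots instead. Euler scaling turns this motion into negative friction with coefficient $1/T$. For the ray families of Theorem 4.4, no encoder or noise covariance below the stated distortion threshold changes the growth exponent.

**Limitations.** We optimize over unrestricted transitions with a fixed encoder. We do not determine which encoder joint training selects. Statements about large $t$ or $T$ are made after the small-step limit. The results do not cover infinite-dimensional Gaussian data with full support, and unbounded growth requires an amplitude law with unbounded support. There is thus no conflict with the experiments of Liao et al. (2026), which use restricted networks, finite steps and high-dimensional data. A general guarantee for those experiments must use some such feature in addition to optimality.

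**Future directions.** It remains to identify the limit for full-support data at a fixed noise level. It would also be useful to know which architectural restrictions prevent a trained transition from approaching the unstable optimum.

## A Proofs and Auxiliary Results

### A.1 One Step of the Optimal Transition

Near a regular point $y$, the map $u$ is bi-Lipschitz on a small convex neighborhood in $\mathcal Y$. The image of the complement of this neighborhood has positive distance from $u(y)$. Hence the regular set is open in $\mathcal Y$. For a compact set $\mathcal C$ of regular points, a finite covering and the Lipschitz decoder give

$$
\|\Gamma(y')-\Gamma(y)\|_{\mathcal H}\ge c\min\{|y'-y|,1\},\qquad y\in\mathcal C,\ y'\in\mathcal Y .
\tag{11}
$$

On $\mathcal C$, the metric $g$ is uniformly positive definite and $b$ is Lipschitz.

Fix $\gamma'$ with $\frac12<\gamma'<\min\{\gamma,1\}$, and put $\rho=h^{\gamma'}$. Then

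$$
h=o(\rho),\qquad \rho^2=o(h),\qquad \rho/\sigma\ge h^{-(\gamma-\gamma')}.
\tag{12}
$$

The training times are discrete, so denoising can shift the time coordinate by an amount comparable to a step. Two auxiliary functions will show that these shifts do not accumulate inside the window. Define

$$
\Phi_+(x)=jh+\min\{2(x-jh),h\}\quad\text{for }x\in[jh,(j+1)h],\ j\in\mathbb Z,
$$

and $\Phi_-(x)=-\Phi_+(-x)$. Both are nondecreasing and $2$-Lipschitz, and $\Phi_\pm(x+h)=\Phi_\pm(x)+h$. Moreover,

$$
x-h/2\le\Phi_-(x)\le x\le\Phi_+(x)\le x+h/2 .
$$

**Lemma A.1 (One-step expansion).** *Let $\mathcal C$ be a compact set of regular points. There is a constant $C$ such that the following holds for all small $h$. Suppose $y=(t,\xi)\in\mathcal C$, $\rho^2\le\delta\le h$ and $\|z-\Gamma(y)\|_{\mathcal H}\le\delta$. Then there is $(\bar t,\bar\xi)\in[0,T-h]\times\Xi$ with $|\bar t-t|\le\rho$ such that:*

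*(a) $\|G^\star(z)-\Gamma(\bar t+h,\bar\xi)\|_{\mathcal H}\le C\rho^2$;*

*(b) $|\bar\xi-\xi-(t-\bar t)\,b(y)|\le C\delta$;*

*(c) $\Phi_+(\bar t)\le\Phi_+(t)+C\delta$ if $t\ge\rho$, and $\Phi_-(\bar t)\ge\Phi_-(t)-C\delta$ if $t\le T-2\rho$.*

*Proof.* For $y'=(t',\xi')$, use the coordinates

$$
s=t'-t,\qquad \eta=\xi'-\xi+s\,b(y).
$$

They separate the quadratic form of $g=g(y)$:

$$
(y'-y)^{\mathsf T}g\,(y'-y)=qs^2+\eta^{\mathsf T}g_{\xi\xi}\eta,\qquad q=g_{tt}-g_{t\xi}b\ge c .
$$

Let $\mathcal B=\{t'\in[0,T],\ |s|\le\rho,\ |\eta|\le\rho\}$. For small $h$, this convex set lies in a fixed compact subset of $\mathcal Y$.

*Step I: Localization.* If $\max\{|s|,|\eta|\}\ge\rho$, then (11) and $\delta=o(\rho)$ give $\|z-\Gamma(y')\|_{\mathcal H}\ge c\rho$. Assumption 2.1 bounds $\Sigma_{y'}$, its determinant and their inverses. Therefore

$$
p_z(y')\le C\pi(\xi')\,e^{-c\rho^2/\sigma^2}
\tag{13}
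$$

at all such points.

Choose a training input time within $h$ of $t$. At that time, and for $|\eta|\le\sigma$, we have $\|z-\Gamma(y')\|_{\mathcal H}\le C(h+\sigma)$. The part of the denominator in (1) coming from $\mathcal B$ is thus at least $c\sigma^de^{-Ch^2/\sigma^2}$.

By the moment assumption, the posterior integral of $1+\|\Gamma(t'+h,\xi')\|_{\mathcal H}^2$ outside $\mathcal B$ is at most

$$
Ch^{-1}\sigma^{-d}e^{-(c\rho^2-Ch^2)/\sigma^2}
\le Ch^{-1}\rho^{-d}(\rho/\sigma)^de^{-c'(\rho/\sigma)^2}=O(h^2),
\tag{14}
$$

where the last estimate uses (12).

Let $(\bar t,\bar\xi)$ be the mean of the posterior conditioned on $\mathcal B$. It lies in $\mathcal B$ and satisfies $\bar t\le T-h$. Expand $\Gamma$ about $(\bar t+h,\bar\xi)$. The linear term has conditional mean zero and the remainder is $O(\rho^2)$. Together with (14), this proves (a).

*Step II: The parameter coordinate.* Put $H=-\sigma^2\log p_z$. On $\mathcal B$,

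$$
\nabla H(y')=-\partial\Gamma(y')^*\Sigma_{y'}^{-1}(z-\Gamma(y'))+O(\rho^2+\sigma^2)=g\,(y'-y)+O(\delta).
$$

Consequently,

$$
H=\tfrac12qs^2+\tfrac12\eta^{\mathsf T}g_{\xi\xi}\eta+E(s,\eta),\qquad |\nabla E|\le C\delta .
\tag{15}
$$

At each training input time in $\mathcal B$, apply the divergence theorem to $e^{-H/\sigma^2}$ on the ball $|\eta|\le\rho$. Sum over these times and normalize. By (13), the boundary terms obey the estimate (14). The conditional mean of $\nabla_\eta H$ is therefore $O(h^2)$. Now (15) gives $g_{\xi\xi}\bar\eta=O(\delta)$, where $\bar\eta=\bar\xi-\xi+(\bar t-t)b(y)$. This proves (b).

*Step III: The time coordinate.* Consider the discrete Gaussian on the full lattice $h\mathbb Z$ with center $x$. Its normalizer and mean are

$$
\Theta(x)=\sum_{j\in\mathbb Z}e^{-q(jh-x)^2/(2\sigma^2)},\qquad M(x)=x+\frac{\sigma^2}{q}\,\frac{\Theta'(x)}{\Theta(x)} .
$$

The function $M$ is odd and satisfies $M(x+h)=M(x)+h$. It is increasing, since $M'$ is a positive multiple of a variance.

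By Poisson summation and Jacobi's triple product, $\Theta(x)$ is a positive multiple of

$$
\prod_{k\ge1}\big(1+2\vartheta^{2k-1}\cos(2\pi x/h)+\vartheta^{4k-2}\big),\qquad \vartheta=e^{-2\pi^2\sigma^2/(qh^2)} .
$$

Thus $\Theta$ decreases on $[0,h/2]$, and $M(x)\le x$ there. On $[h/2,h]$ we have $M(x)\le M(h)=h$ and $\Phi_+(x)=h$. Translation and reflection now give, for all real $x$,

$$
\Phi_+(M(x))\le\Phi_+(x),\qquad \Phi_-(M(x))\ge\Phi_-(x).
\tag{16}
$$

Integrate out $\eta$ in (15). The conditional law of $t'$ is supported on

$$
\mathcal J=h\mathbb Z\cap[0,T-h]\cap[t-\rho,t+\rho],
$$

with weights proportional to $\exp\{-(qs^2/2+e(s))/\sigma^2\}$. The function $e$ is $C\delta$-Lipschitz, because $e'$ is an average of $\partial_sE$.

Choose $\delta_1=C\delta/q$. The ratio of these weights to the discrete Gaussian weights centered at $t+\delta_1$ is proportional to $\exp\{-(e(s)+q\delta_1s)/\sigma^2\}$, which is nonincreasing. A nonincreasing reweighting cannot raise a mean. Hence $\bar t$ is at most the mean of that discrete Gaussian restricted to $\mathcal J$.

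Suppose $t\ge\rho$. Restoring the lattice points to the right of $\mathcal J$ raises this mean. The remaining omitted points lie to the left of $t-\rho$. Restoring them changes the mean by at most $Ch^{-1}e^{-(c\rho^2-Ch^2)/\sigma^2}=O(h^2)$. Therefore

$$
\bar t\le M(t+\delta_1)+Ch^2 .
$$

Applying $\Phi_+$ and using (16) gives the first inequality in (c). If $t\le T-2\rho$, the reflected argument gives $\bar t\ge M(t-\delta_1)-Ch^2$, and the second inequality follows. ∎

**Remark A.2 (The full objective).** On a finite grid, fix the encoder, the decoder and $\alpha$, and let $\beta>0$ be the KL weight. Up to a constant, the part of the VAMO objective that depends on $\zeta=G(z)$ is

$$
J(\zeta)^2+\frac{\beta}{2\alpha(z)^2}\|\zeta-G^\star(z)\|_{\mathcal H}^2 .
$$

Here $J(\zeta)^2=\mathbb E[\|\mathbf U^+-D(\zeta+\alpha(z)\mathbf G)\|^2\mid\mathbf Z=z]$, with independent $\mathbf G\sim\mathsf N(0,K)$. The function $J$ is $\operatorname{Lip}(D)$-Lipschitz. For bounded $\alpha$, Step I gives $J(G^\star(z))\le C$ on the set in (2).

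Let $\zeta$ be a minimizer and $\Delta=\|\zeta-G^\star(z)\|_{\mathcal H}$. Comparison with $G^\star(z)$ gives

$$
\frac{\beta\Delta^2}{2\alpha(z)^2}\le J(G^\star(z))^2-J(\zeta)^2\le C\Delta .
$$

So $\Delta\le C\alpha(z)^2/\beta$, and (2) holds if $\sup\alpha^2=o(h)$.

### A.2 Convergence of the Rollout

*Proof of Theorem 3.1.* Choose a compact neighborhood $\mathcal C$ of the path $y([0,T'])$ in $\mathcal Y$ that consists of regular points. Let $\delta$ be $C\rho^2$ plus the supremum in (2), with $C\ge1$ from Lemma A.1. Then $\delta=o(h)$, and $\varepsilon:=\rho+\delta/h\to0$.

Set $y_0=(0,\xi_0)$. As long as $y_n=(t_n,\xi_n)\in\mathcal C$, apply Lemma A.1 to $(y_n,z_n)$ and put $y_{n+1}=(\bar t_n+h,\bar\xi_n)$. Part (a) preserves the inequality $\|z_n-\Gamma(y_n)\|_{\mathcal H}\le\delta$. We estimate indices with $nh\le T'$, up to and including a possible first exit from $\mathcal C$.

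*Step I: The time coordinate stops at $T$.* For small $h$, induction gives

$$
\Phi_+(t_n)\le4\rho+n(h+C\delta),\qquad
\Phi_-(t_n)\ge\min\{n(h-C\delta),\,T-4\rho\}.
\tag{17}
$$

Indeed, Lemma A.1(c) gives the induction step whenever it applies. In the remaining case of the first inequality, $t_n<\rho$ and $t_{n+1}\le2\rho+h$. In the remaining case of the second, $t_n>T-2\rho$ and $t_{n+1}\ge T-3\rho+h$. Both bounds are sufficient.

Since $t_n\le T$, it follows that

$$
|t_n-\min\{nh,T\}|\le C\varepsilon .
\tag{18}
$$

*Step II: Bounded variation.* Define the lag $\lambda_n=nh-t_n$, so that $\lambda_{n+1}-\lambda_n=t_n-\bar t_n$. If $t_n\ge\rho$, Lemma A.1(c) gives $\bar t_n\le t_n+h/2+C\delta$, so this increment is at least $-h$. If $t_n<\rho$, the increment is at least $-\rho$, and (17) forces $n\le2\rho/h$.

The negative increments therefore have total size at most $T'+\rho(1+2\rho/h)\le C$. Since $\lambda_n$ is bounded, its total variation is bounded as well. Lemma A.1(b) reads

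$$
\xi_{n+1}-\xi_n=b(y_n)(\lambda_{n+1}-\lambda_n)+O(\delta).
\tag{19}
$$

Hence $(y_n)$ has bounded total variation. Before the exit, so does $(b(y_n))$.

*Step III: Identification of the limit.* By (18), $\lambda_k-(kh-T)_+=O(\varepsilon)$. Sum (19) and replace $\lambda_k$ by $(kh-T)_+$. Summation by parts and Step II bound the resulting error by $C\varepsilon$. Thus

$$
\xi_n=\xi_0+h\sum_{N\le k<n}b(y_k)+O(\varepsilon).
$$

The solution of (3) satisfies the same relation with $y(kh)$ in place of $y_k$. The Lipschitz continuity of $b$, (18) and the discrete Grönwall inequality give $|y_n-y(nh)|\le C\varepsilon$.

For small $h$, this rules out an exit from $\mathcal C$. Finally,

$$
\|\widehat u_n-\widehat u(nh)\|\le\operatorname{Lip}(D)\,\delta+\|u(y_n)-u(y(nh))\|\le C\varepsilon .\qquad∎
$$

### A.3 Projection Geometry and Growth Rates

*Proof of Proposition 3.2.* Transfer $g$ to $\mathcal E$ through $\partial u(y)$. The equation $g_{\xi\xi}b=g_{\xi t}$ says that $\partial_\xi u\,b$ is the $g$-orthogonal projection of $\partial_tu=\mathcal F(u)$ onto $\mathcal E_0$.

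Write this inner product as $\langle B^{-1}\cdot,\cdot\rangle$, with $B$ positive definite on $\mathcal E$. The line $g$-orthogonal to $\mathcal E_0$ is spanned by

$$
\nu+w:=\frac{B\nu}{\langle B\nu,\nu\rangle},
$$

and $w\in\mathcal E_0$. This gives (4).

The bound on $w$ is Kantorovich's inequality. After rescaling, the spectrum of $B$ lies in $[1,L^2]$, so $(B-I)(L^2I-B)\succeq0$. Therefore

$$
2L\|B\nu\|\le\|B\nu\|^2+L^2\le(1+L^2)\langle B\nu,\nu\rangle .
$$

It follows that $\|\nu+w\|\le\frac12(L+L^{-1})$, which is equivalent to $\|w\|\le\ell$.

Conversely, let $w\in\mathcal E_0$ and $x=\|w\|\le\ell$. For $x=0$, use the identity encoder. Otherwise, let $A$ be the identity on $\nu^\perp$, and set $A(\nu+w)=\sqrt{1+x^2}\,\nu$. Take $m=A$ and $D=A^{-1}$. Assumption 2.1 holds, since the original Lipschitz decoder ensures that $u$ has finite second moments. Because $A(\nu+w)\perp A\mathcal E_0$, this encoder has tilt $w$.

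The operator $A$ preserves the plane spanned by $w$ and $\nu$, and is the identity on its orthogonal complement. In the basis $(w/x,\nu)$,

$$
A^*A=\begin{pmatrix}1&-x\\-x&1+2x^2\end{pmatrix}.
$$

This matrix has trace $2(1+x^2)$, determinant $1+x^2$, and one eigenvalue on each side of $1$. The condition number $L_A$ of $A$ thus satisfies $L_A+L_A^{-1}=2\sqrt{1+x^2}$. Equivalently, $\frac12(L_A-L_A^{-1})=x$, so $L_A\le L$. ∎

*Proof of Theorem 4.2.* The projection $P$ vanishes on $\mathcal E_0$. Hence (5) gives $P\mathcal F(u)=-T^{-1}Pu$, and (4) becomes (7).

Orient $\nu$ so that $\langle u,\nu\rangle>0$, and put $x=\langle u^\top,w\rangle/\|u^\top\|$. Pairing (7) with $u=\widehat u(t)$ gives

$$
T\frac{d}{dt}\log\|\widehat u\|
=\frac{\langle u,\nu\rangle\big(\langle u,\nu\rangle+\langle u^\top,w\rangle\big)}{\|u\|^2}
=\frac{R(R+x)}{1+R^2}.
\tag{20}
$$

Since $|x|\le\ell$, this proves (8). Every $x\in[-\ell,\ell]$ is attained by applying Proposition 3.2 with $w=xu^\top/\|u^\top\|$. ∎

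*Proof of Corollary 4.3.* Here $\ell=0$, so the logarithmic growth rate is $R^2/(T(1+R^2))$. This is a continuous function on the regular terminal points, with values in $(0,1/T)$. The first claim follows.

Norm conservation gives $\|\widehat u(t)\|=\|u_{\xi(t)}\|$. In both stated cases, the sets $\{\xi\in\Xi:c\le\|u_\xi\|\le C\}$ are compact. The norm increases at most exponentially, so the solution of (3) exists for all time. If the norm were bounded, the solution would remain in one such compact set. Its growth rate would then have a positive lower bound, a contradiction. ∎

*Proof of Theorem 4.4.* For $t\ge T$, the limiting rollout is $a(t)U(a(t)T)$, with norm $a(t)\|U(0)\|$.

(a) For $a\ge a_0$, (9) gives $R\ge R_0a/a_0>\ell$. By (20), $0<\dot a/a\le(1+\ell)/T$. So $a(t)$ increases and exists for all time.

For $|x|\le\ell$, and using $R-\ell\ge(R_0-\ell)a/a_0$,

$$
\left|\frac{a}{T\dot a}-1\right|=\frac{|1-Rx|}{R(R+x)}\le\frac{\ell+R^{-1}}{R-\ell}\le\epsilon\,\frac{a_0}{a}.
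$$

Integrating against $da/a$ from $a_0$ to $a(t)$ yields

$$
\left|\frac{t-T}{T}-\log\frac{a(t)}{a_0}\right|\le\epsilon\int_{a_0}^\infty\frac{a_0}{a^2}\,da=\epsilon ,
$$

which is (10).

(b) If $\|U'\|$ is constant, then $R(a_0)=R_0\le\ell$. Choose the linear encoder that realizes $x=-R_0$ in (20) at $(T,a_0)$. Then $b(T,a_0)=0$, and the solution of (3) is constant. ∎
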